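\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\vn}[1]{\|#1\|_v}
\newcommand{\ks}[1]{\|#1\|_{\rm ks}}
\newcommand{\expit}{\operatorname{expit}}
\newcommand{\Qb}{\bar Q}

\title{The Highly Adaptive Lasso TMLE is Compactly Differentiable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The highly adaptive lasso targeted minimum loss estimator (HAL-TMLE) is built from nuisance estimators that converge more slowly than $n^{-1/2}$, and it has been regarded as lying outside the scope of the functional delta method. We show that, at every distribution in its model, it is a compactly (Hadamard) differentiable function of the empirical distribution function with respect to the supremum norm. This remains true when the sectional variation bounds are selected by cross-validation and when the nuisance parameters are defined by sequential regression. The HAL-TMLE therefore inherits the limit theorems and the valid resampling schemes of the empirical distribution function, under arbitrary dependence and at any rate. In particular, we prove van der Laan's conjecture that the bootstrap is valid for the sequential regression HAL-TMLE.

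For the treatment specific mean and the integral of the squared density we prove a converse: a closed convex nonparametric model admits a compactly differentiable estimator if and only if its nuisance parameters have uniformly bounded sectional variation norm. We also examine the edge of the model. For the treatment specific mean, any slack in one of the two variation bounds makes the bootstrap doubly robust, whereas without slack the rate can drop to $n^{-1/3}$. Without slack, the distribution function of a correctly specified HAL density estimator need not be root-$n$ consistent.
\end{abstract}

\section{Introduction}

Let $O_1,\ldots,O_n$ have a common distribution $P_0$ in a model ${\cal M}$, and let $P_n$ be their empirical distribution. The estimand is $\psi_0=\Psi(P_0)$, where $\Psi$ is pathwise differentiable with canonical gradient $D_0^*$ at $P_0$. We write $Pf=\int f\,dP$. In the models of van der Laan (2017a,b), the nuisance parameters are cadlag functions with bounded sectional variation norm. They are estimated by empirical risk minimization under this bound, which gives the HAL-MLE (Benkeser and van der Laan, 2016), and a targeting step then gives the HAL-TMLE. Under independent sampling the HAL-TMLE equals $\psi_0+P_nD_0^*+o_P(n^{-1/2})$, and van der Laan (2017b) proves that the nonparametric bootstrap is consistent for it when the bounds are held fixed.

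The classical route to such results is compact differentiability (Gill, 1989). The discussion in van der Laan (2017b) takes this route to be closed: it describes TMLEs based on machine learning, and the HAL-MLE itself, as not compactly differentiable. In this article we ask whether the route is really closed. Our answer has three parts.
\begin{enumerate}
\item The HAL-TMLE is compactly differentiable throughout its model, with respect to the ordinary Kolmogorov norm. This follows from a deterministic inequality valid at every input distribution (Theorem \ref{main}).
\item In our two examples, bounded sectional variation is also necessary. On a closed convex nonparametric model without such a bound, no extension of $\Psi$ is compactly differentiable throughout (Theorem \ref{iff}).
\item If a variation bound has slack, differentiability extends to the untargeted HAL-MLE and to a misspecified second nuisance parameter (Theorems \ref{dr} and \ref{dens}). Without slack, both extensions can fail by a power of $n$ (Theorems \ref{cube} and \ref{plane}).
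\end{enumerate}

\subsection{Organization}
Section \ref{sform} formulates the estimation problem and defines the HAL-TMLE as a functional. Section \ref{sdiff} proves its differentiability and draws the consequences for the bootstrap. Section \ref{snec} gives a necessary condition for differentiability. Section \ref{sex} treats the two examples, and Section \ref{sdisc} is a discussion. One technical lemma and the two lower bounds are proved in the Appendix.

\subsection{Why it works, and how it applies to cross-validation}
Perturb $P_0$ to $P_0+th$. If $h$ has a square integrable density with respect to $P_0$, the excess risk of the HAL-MLE is $O(t^2)$. For arbitrary $h$, integration by parts bounds it by a multiple of $t$ times the Kolmogorov norm of $h$. A path of the Brownian bridge is the sum of a direction of the first kind and an arbitrarily small direction of the second kind, so along it the excess risk is $o(t)$. The nuisance fit moves by $o(t^{1/2})$ and need not be differentiable in $L^2$. This is enough for the TMLE, whose remainder is of the order of the excess risk.

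The argument only compares risks, and never uses independence of training and validation samples. It therefore covers cross-validation, even inside a bootstrap sample in which copies of one observation fall in different folds.

\subsection{Relation to literature on the bootstrap and the delta method}
The bootstrap theorems of van der Laan (2017b) and Cai and van der Laan (2020) concern independent data and variation independent nuisance parameters. The selected bound is frozen across bootstrap samples, and is assumed to exceed the true norm with probability tending to one. We remove each of these restrictions. Coyle and van der Laan (2018) discuss the difficulty that ties create for cross-validation. Tang and Westling (2024) and Lin and Han (2026) give general conditions for bootstrap consistency with machine learning under independent sampling. Our only stochastic condition concerns the empirical distribution function.

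We use the integration by parts inequality of Gill, van der Laan and Wellner (1995), as does van der Laan (2017b). Radulovi\'c, Wegkamp and Zhao (2017) use integration by parts to transfer weak convergence, including under mixing, from distribution functions to linear statistics indexed by functions of bounded variation. The quantity $\kappa$ below is a version of Peetre's $K$-functional. In our density example the one-step estimator is an optimal value, and differentiability of optimal values goes back to Shapiro (1991). The duality behind Lemma \ref{nec} is classical; see Dudley and Norvai\v{s}a (1999).

For independent data, efficiency of estimators based on a single undersmoothed HAL fit is due to Qiu, Luedtke and Carone (2021), van der Laan, Benkeser and Cai (2023), and Ertefaie, Hejazi and van der Laan (2023). We borrow their idea that extra variation solves extra score equations. Qiu et al.\ require slack at least the norm of the gradient, and give numerical evidence that some is needed. In our examples any positive slack suffices, and we prove that zero slack does not. Benkeser et al.\ (2017) obtain doubly robust inference through additional regressions. The first bound in Theorem \ref{dens} is an analogue of the theorem of Kiefer and Wolfowitz (1976) for the Grenander estimator.

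\section{General formulation of the estimation problem}\label{sform}

\subsection{Two dual norms and compact differentiability}
Let $O\in[0,1]^d$. Let ${\cal V}$ be the space of functions $f(x)=\int_{[0,x]}df$, where $df$ is a finite signed measure on $[0,1]^d$. The sectional variation norm $\vn f$ is the total variation of $df$, and it dominates $\|f\|_\infty$. For a finite signed measure $h$ define the Kolmogorov norm $\ks h=\sup_u|h([u,1])|$. It is equivalent to the supremum norm of the distribution function of $h$. By Fubini's theorem,
\begin{equation}\label{ibp}
hf=\int h([u,1])\,df(u),\qquad \ks h=\sup_{\vn f\le1}|hf| .
\end{equation}
The following standard facts are proved in Appendix \ref{appA}.

\begin{lemma}\label{alg}
(a) $\vn{fg}\le\vn f\vn g$. (b) If $F\in C^\infty(\mathbb R)$, then $f\mapsto F\circ f$ maps bounded subsets of ${\cal V}$ into bounded subsets of ${\cal V}$. (c) The balls $\{\vn f\le M\}$ are closed in $L^2$ of Lebesgue measure.
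\end{lemma}

Let $\mathbb E$ be the completion of the signed measures under $\ks\cdot$. The pairing (\ref{ibp}) extends to $h\in\mathbb E$. Let ${\cal H}_0$ be the closure in $\mathbb E$ of $\{gP_0:g\in L^2_0(P_0)\}$, where $L_0^2(P_0)$ consists of the square integrable functions with mean zero.

\begin{definition}
A functional $T$, defined on a set of probability measures, is compactly differentiable at $P_0$ if there is a continuous linear map $\dot T$ on ${\cal H}_0$ such that
\[
\{T(P_j)-T(P_0)\}/t_j\to\dot T(h)\quad\mbox{whenever } t_j\downarrow0\mbox{ and }(P_j-P_0)/t_j\to h\in{\cal H}_0 .
\]
\end{definition}
This is the usual tangential notion. For the uniform distribution on $[0,1]$, the space ${\cal H}_0$ corresponds to the continuous functions vanishing at both endpoints, the directions along which one differentiates a quantile.

\subsection{Statistical model and target parameter}
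Let $Q=(Q_1,\ldots,Q_K)$ list all nuisance parameters, including any treatment mechanism, in the order in which they are fitted. Its true value is $Q_0$. The component $Q_k$ ranges over a set ${\cal Q}_k$ that contains all fits and their targeted updates. Its loss $L_k(Q_k;Q_{<k})$ may depend on the earlier components. Put
\[
\ell_k(Q_k;Q_{<k})=L_k(Q_k;Q_{<k})-L_k(Q_{0k};Q_{<k}).
\]
Let $\phi(Q)=\Psi+D^*$ be the uncentered canonical gradient, so that $\phi(Q_0)=\psi_0+D_0^*$ and $P_0\phi(Q)-\psi_0$ is the exact second-order remainder. Let $\rho_k=\rho_k(Q_k)\geq 0$ measure the distance from $Q_k$ to $Q_{0k}$. Write $\rho_{<k}^2=\sum_{i<k}\rho_i^2$ and $\rho^2=\sum_k\rho_k^2$, and let $\sigma_0(f)$ be the standard deviation of $f$ under $P_0$. We assume that, for some $B<\infty$ and all $Q\in\prod_k{\cal Q}_k$,
\begin{align}
&\vn{\ell_k}\le B,\qquad \vn{\phi(Q)}\le B,\tag{A1}\\
&\sigma_0(\ell_k)\le B\rho_k,\qquad B^{-1}\rho_k^2-B\rho_{<k}^2\le P_0\ell_k\le B\rho_k^2+B\rho_{<k}^2,\tag{A2}\\
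&\sigma_0(\phi(Q)-\phi(Q_0))\le B\rho,\qquad |P_0\phi(Q)-\psi_0|\le B\rho^2.\tag{A3}
\end{align}
For variation independent components one takes $\rho_k^2=P_0\ell_k$, and these reduce to the model assumptions of Cai and van der Laan (2020, Theorem 1).

\subsection{HAL-MLE and HAL-TMLE as functionals}
Let ${\cal Q}_k(C)\subset{\cal Q}_k$ be the parameter space under the variation bound $C$. The model states that $Q_{0k}\in{\cal Q}_k(C_k^u)$. The input consists of arbitrary probability measures $P^1,\ldots,P^V$, the folds. The full distribution $P$ and the training distributions $P^{-v}$ are convex combinations of these. For $k=1,\ldots,K$ in turn, we use the loss $L_k(\cdot\,;\hat Q_{<k})$ in three steps.
\begin{enumerate}
\item {\bf HAL-MLE.} For $P'=P$ and $P'=P^{-v}$, let $q_C(P')$ minimize $P'L_k$ over ${\cal Q}_k(C)$, up to a tolerance $\eta\ge0$.
\item {\bf Cross-validation.} Let $\hat C$ minimize $\sum_vP^vL_k(q_C(P^{-v}))$ over any finite grid with largest element $C_k^u$, and put $\tilde Q_k=q_{\hat C}(P)$.
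\item {\bf Targeting.} Let $\hat Q_k\in{\cal Q}_k$ be any update with $PL_k(\hat Q_k)\le PL_k(\tilde Q_k)$.
\end{enumerate}
The estimator is $T=P\phi(\hat Q)$. Without an update it is the one-step estimator. When the update solves the efficient influence curve equation it is the plug-in TMLE. If the grid is $\{C_k^u\}$ we take a single fold, skip step 2, and write $T=T(P)$.

\section{Compact differentiability of the HAL-TMLE}\label{sdiff}

\subsection{A deterministic bound on the exact remainder}
We measure the distance from $P$ to $P_0$ by
\[
\kappa(P)=\inf_{g\in L_0^2(P_0)}\left\{P_0g^2+\ks{P-P_0-gP_0}\right\}.
\]

\begin{lemma}\label{kap}
The map $\kappa$ is convex and $1$-Lipschitz for $\ks\cdot$, and $\kappa(P_0)=0$. For $f\in{\cal V}$,
\begin{equation}\label{key}
|(P-P_0)f|\le\kappa(P)^{1/2}\sigma_0(f)+\kappa(P)\vn f .
\end{equation}
If $t_j\downarrow0$ and $h_j=(P_j-P_0)/t_j\to h$ in $\mathbb E$, then $\kappa(P_j)/t_j\to{\rm dist}(h,{\cal H}_0)$.
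\end{lemma}
{\bf Proof:} The expression in braces is jointly convex in $(P,g)$ and $1$-Lipschitz in $P$, which gives the first assertions. By Cauchy--Schwarz and (\ref{ibp}), every $g$ satisfies
\[
|(P-P_0)f|\le(P_0g^2)^{1/2}\sigma_0(f)+\ks{P-P_0-gP_0}\vn f ,
\]
and (\ref{key}) follows along a minimizing sequence. Finally, rescaling $g$ gives $\kappa(P_j)/t_j=\inf_g\{t_jP_0g^2+\ks{h_j-gP_0}\}$. This is at least ${\rm dist}(h_j,{\cal H}_0)$, and its upper limit is at most $\ks{h-gP_0}$ for each fixed $g$. $\Box$

\begin{theorem}\label{main}
Assume (A1)--(A3), and put $r=\eta+\max_v\kappa(P^v)$.

\noindent{\bf Exact remainder:} There is a constant $c$, depending only on $B$ and $K$, such that for every input
\begin{equation}\label{rem}
\rho^2(\tilde Q)+\rho^2(\hat Q)\le cr,\qquad |T-\psi_0-(P-P_0)D_0^*|\le cr .
\end{equation}
{\bf Differentiability:} With $\eta=0$, the functional $T(P)$ satisfies $T(P_0)=\psi_0$ and is compactly differentiable at $P_0$, with $\dot T(h)=hD_0^*$. With cross-validation, $T=\psi_0+(P-P_0)D_0^*+o(t)$ whenever each $(P^v-P_0)/t$ converges to an element of ${\cal H}_0$.

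\noindent{\bf Restricted fits:} Suppose that $\tilde Q_k$ instead minimizes $PL_k$, up to $\eta$, over any subset of ${\cal Q}_k$ containing an element $q_k$. Then (\ref{rem}) holds with $r+\sum_k\rho_k^2(q_k)$ in place of $r$.
\end{theorem}
{\bf Proof:} Here and below, $c$ may change from line to line. Let $P'$ be any of $P,P^v,P^{-v}$. By convexity, $\kappa(P')\le r$. Suppose inductively that $\rho_{<k}^2\le cr$ at $\hat Q_{<k}$, and write $\ell(q)=\ell_k(q;\hat Q_{<k})$. By (\ref{key}),
\[
|(P'-P_0)\ell(q)|\le Br^{1/2}\rho_k(q)+Br\le\rho_k^2(q)/(2B)+cr .
\]
With (A2) this gives, for all $q\in{\cal Q}_k$,
\begin{equation}\label{two}
\rho_k^2(q)/(2B)-cr\le P'\ell(q)\le c\rho_k^2(q)+cr .
\end{equation}
Call $q$ good if $\rho_k^2(q)\le cr$. By (\ref{two}), a bound $P'\ell(q)\le cr$ for one of the measures $P'$ makes $q$ good, and a good $q$ satisfies such a bound for all of them. We use this three times.

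First, $P^{-v}\ell(q_{C_k^u}(P^{-v}))\le\eta$, because $Q_{0k}$ is a competitor. So every $q_{C_k^u}(P^{-v})$ is good. Second, the definition of $\hat C$ now gives
\[
\frac1V\sum_vP^v\ell(q_{\hat C}(P^{-v}))\le\frac1V\sum_vP^v\ell(q_{C_k^u}(P^{-v}))\le cr ,
\]
so $q=q_{\hat C}(P^{-v})$ is good for some $v$. Third, this $q$ belongs to ${\cal Q}_k(\hat C)$, so
\[
P\ell(\hat Q_k)\le P\ell(\tilde Q_k)\le P\ell(q)+\eta\le cr .
\]
Thus $\tilde Q_k$ and $\hat Q_k$ are good, and the induction is complete. For restricted fits only the third step is needed, with $q=q_k$.

For any $Q$ we have
\[
P\phi(Q)-\psi_0-(P-P_0)D_0^*=(P-P_0)\{\phi(Q)-\phi(Q_0)\}+P_0\phi(Q)-\psi_0 .
\]
By (\ref{key}), (A1) and (A3), therefore,
\begin{equation}\label{last}
|P\phi(Q)-\psi_0-(P-P_0)D_0^*|\le c\{\kappa(P)+\rho^2(Q)\}.
\end{equation}
This proves (\ref{rem}). Differentiability follows from the last assertion of Lemma \ref{kap}, since $h\mapsto hD_0^*$ is continuous by (\ref{ibp}). $\Box$

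\subsection{The delta method and the bootstrap under arbitrary dependence}
Let $t_n\to0$. We say that random probability measures $P_n$ are {\em tight at rate} $t_n$ if $EP_n\ll P_0$ and, for every $\varepsilon>0$, there are finitely many signed measures $h_i$ with
\[
\liminf_n\Pr\Big(\min_i\ks{Z_n-h_i}\le\varepsilon\Big)\ge1-\varepsilon,\qquad Z_n=(P_n-P_0)/t_n .
\]
The first condition holds for any observations with marginal law $P_0$. The second holds whenever $Z_n$ converges weakly to a tight limit. No continuity of this limit has to be checked.

\begin{lemma}\label{tight}
If $P_n$ is tight at rate $t_n$, then $\kappa(P_n)=o_P(t_n)$.
\end{lemma}
{\bf Proof:} Fix $\varepsilon$, and let $E_{ni}$ be the event $\ks{Z_n-h_i}\le\varepsilon$. Discard those $i$ for which $E_{ni}$ is null for every $n$. For each remaining $i$, choose $m$ with $\Pr(E_{mi})>0$. The conditional mean $E(Z_m\mid E_{mi})$ is a signed measure of total mass zero. It is absolutely continuous with respect to $P_0$ and lies within $\varepsilon$ of $h_i$. Approximating its density in $L^1(P_0)$ gives $g_i\in L_0^2(P_0)$ with $\ks{h_i-g_iP_0}\le2\varepsilon$. For every $n$, the choice $g=t_ng_i$ shows that $\kappa(P_n)\le t_n^2\max_iP_0g_i^2+3\varepsilon t_n$ on $\bigcup_iE_{ni}$. $\Box$

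\medskip
Let $T_n$ be the estimator computed from $P_n$ and its folds, and let $T_n^\#$ be computed from a resample $P_n^\#$. The latter may repeat steps 1--3. It may also use a restricted fit over any set containing the original $\tilde Q_k$, such as the functions with the same knots and the same bound, as proposed by van der Laan (2017b). Probabilities are outer probabilities where needed.

\begin{theorem}\label{boot}
{\bf Assumptions:} Assume (A1)--(A3) and $\eta=o(t_n)$. Let $V$ be fixed, and let each fold of the sample and of the resample be tight at rate $t_n$.

\noindent{\bf Conclusion:}
\[
T_n-\psi_0=(P_n-P_0)D_0^*+o_P(t_n),\qquad T_n^\#-T_n=(P_n^\#-P_n)D_0^*+o_P(t_n).
\]
Suppose also that $(P_n-P_0)/t_n$ converges weakly to a tight limit $Z$, and that $(P_n^\#-P_n)/t_n$ does so conditionally on the data, in probability. Then $(T_n-\psi_0)/t_n$ converges weakly to $ZD_0^*$, and $(T_n^\#-T_n)/t_n$ does so conditionally, in probability.
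\end{theorem}
{\bf Proof:} Apply Theorem \ref{main} and Lemma \ref{tight} to the sample and to the resample, and subtract. For a restricted fit take $q_k=\tilde Q_k$, which has $\rho_k^2=o_P(t_n)$. The limit laws follow from continuity of $h\mapsto hD_0^*$. $\Box$

\medskip
Without cross-validation, tightness follows from the two weak convergence statements if $EP_n\ll P_0$ and $P_n^\#\ll P_n$. Thus every reweighting scheme that is valid for the empirical distribution function is valid for the HAL-TMLE.

For independent data and Efron's bootstrap, folds of size about $n/V$ are tight at rate $n^{-1/2}$, also when formed without regard to duplicates (van der Vaart and Wellner, 1996, Section 3.6). The expansion of $T_n$ also applies to stationary sequences with continuous marginals and strong mixing coefficients $O(k^{-a})$, $a>1$ (Rio, 2000, Theorem 7.3). It applies as well to the long memory sequences of Dehling and Taqqu (1989), where the rate is slower and the limit need not be normal. Since $\kappa$ is Lipschitz, $P_n$ may be replaced by any rounded or synthetic version at Kolmogorov distance $o_P(t_n)$.

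\section{A necessary condition for compact differentiability}\label{snec}

\begin{lemma}\label{nec}
Let $T$ be any functional that equals $\Psi$ on ${\cal M}$ and is compactly differentiable at $P_0\in{\cal M}$. Let ${\cal S}$ span a dense subspace of $L_0^2(P_0)$. Suppose that each $g\in{\cal S}$ has a path $P_t\in{\cal M}$ with $(P_t-P_0)/t\to gP_0$ and $\{\Psi(P_t)-\psi_0\}/t\to P_0D_0^*g$ as $t\downarrow0$. Then $D_0^*$ lies in the $L^2(P_0)$-closure of $\{\vn f\le2\|\dot T\|\}$.
\end{lemma}
{\bf Proof:} We have $\dot T(gP_0)=P_0D_0^*g$ on ${\cal S}$, and hence on $L_0^2(P_0)$ by linearity and continuity. For $g\in L^2(P_0)$ we have $\ks{(g-P_0g)P_0}\le2\ks{gP_0}$. Therefore (\ref{ibp}) gives
\[
P_0D_0^*g\le2\|\dot T\|\sup_{\vn f\le1}P_0fg\quad\mbox{for all }g\in L^2(P_0).
\]
The conclusion follows from the Hahn--Banach separation theorem. $\Box$

\section{Examples}\label{sex}

\subsection{Treatment specific mean and sequential regression}
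{\bf Statistical model and target parameter:} Let $O=(W_1,A_1,\ldots,W_J,A_J,Y)$, with covariate vectors $W_j$, binary treatments $A_j$ and $Y\in[0,1]$. Put $X_j=(W_1,\ldots,W_j)$, $I_j=A_1\cdots A_j$ and $I_0=1$. Starting from $\Qb_{0,J+1}=Y$, define
\[
\Qb_{0j}=E_0(\Qb_{0,j+1}\mid I_j=1,X_j),\qquad G_{0j}=E_0(A_j\mid I_{j-1}=1,X_j).
\]
The target is $\psi_0=P_0\Qb_{01}$. An average treatment effect is a difference of two such parameters. We write $\Qb_j=\expit\theta_j$ and $G_j=\expit\gamma_j$, and the model bounds $\vn{\theta_{0j}}$ and $\vn{\gamma_{0j}}$. With $\pi_j=G_1\cdots G_j$ and $\Qb_{J+1}=Y$,
\[
\phi(\Qb,G)=\Qb_1+\sum_{j=1}^J\frac{I_j}{\pi_j}(\Qb_{j+1}-\Qb_j).
\]

\noindent{\bf HAL-TMLE:} We fit $\gamma_1,\ldots,\gamma_J,\theta_J,\ldots,\theta_1$ in this order. Each loss has the form $I\{\log(1+e^q)-Rq\}$, with $(I,R)=(I_{j-1},A_j)$ for $q=\gamma_j$ and $(I,R)=(I_j,\Qb_{j+1})$ for $q=\theta_j$. We target $\theta_j$ by minimizing the risk along $\tilde\theta_j+\epsilon/\hat\pi_j$ over $|\epsilon|\le b$, for a fixed $b>0$. This is the sequential regression TMLE of van der Laan and Gruber (2012), with HAL fits. The minima exist for finitely supported inputs, because a ball of ${\cal V}$ restricted to a finite set is a polytope. We take $\eta=0$.

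\begin{theorem}\label{seq}
Conditions (A1)--(A3) hold throughout this model, so Theorems \ref{main} and \ref{boot} apply. When $r$ is small enough, $T$ is the plug-in estimator, the mean under $P$ of the targeted fit of $\Qb_1$.
\end{theorem}
For independent data, this proves the conjecture that closes van der Laan (2017b).

\medskip\noindent
{\bf Proof:} By Lemma \ref{alg}, all fits and updates lie in a fixed ball of ${\cal V}$. We take this ball as ${\cal Q}_k$, and the same lemma gives (A1). All $G_j$ are then bounded away from zero. Put $\rho_k^2(q)=P_0I(q-q_0)^2$. The bounds on $\sigma_0$ in (A2) and (A3) follow from Lipschitz continuity and from the inequality $P_0I_{j-1}f^2\le cP_0I_jf^2$ for functions $f$ of $X_j$.

With $R_0$ the true value of $R$,
\[
P_0\ell_k=P_0I\Big\{\log\frac{1+e^q}{1+e^{q_0}}-(q-q_0)\expit q_0\Big\}-P_0I(R-R_0)(q-q_0).
\]
The first term lies between two positive multiples of $\rho_k^2$, and the second is at most $c\rho_{<k}\rho_k$ in absolute value. This gives (A2). Next, $P_0\phi(\Qb_0,G)=\psi_0$, and summation by parts yields
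\[
P_0\phi(\Qb,G)-\psi_0=\sum_jP_0\frac{I_{j-1}}{\pi_j}(G_j-G_{0j})(\Qb_j-\Qb_{0j}),
\]
which gives (A3). Finally, (\ref{rem}) controls both $\tilde\theta_j$ and its update, so $\epsilon^2P_0I_j\le cr$. For small $r$ each $\epsilon$ is thus an interior minimizer, and each term of the sum in $\phi$ has mean zero under $P$. $\Box$

\medskip\noindent
{\bf Double robustness of the bootstrap:} Now let $J=1$, drop the index $j$, and fit $\theta$ and $\gamma$ under fixed bounds $C_Q$ and $C_G$. One of these bounds may be too small. Write $\Qb=\expit\tilde\theta$ for the HAL-MLE and $\Qb^*=\expit\hat\theta$ for its update.

\begin{theorem}\label{dr}
Let $\theta_0,\gamma_0\in{\cal V}$, and suppose that $\vn{\theta_0}<C_Q$ or $\vn{\gamma_0}<C_G$. Then, with $c$ independent of $P$,
\[
|T(P)-\psi_0-(P-P_0)D_0^*|\le c\kappa(P).
\]
If $\vn{\theta_0}<C_Q$, the same bound holds for the untargeted estimator $P\Qb$.
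\end{theorem}
Thus the estimator remains efficient, and the conclusions of Theorem \ref{boot} hold for the bootstrap with unrestricted fits. The Wald interval uses the inconsistent nuisance fit, and in general has the wrong width.

\medskip\noindent
{\bf Proof:} Suppose first that $\vn{\theta_0}\le C_Q$. The loss for $\theta$ does not involve $\gamma$, so (\ref{two}) gives $P_0A(\tilde\theta-\theta_0)^2\le c\kappa$, where $\kappa=\kappa(P)$. The first-order condition for a minimum over a convex set is
\begin{equation}\label{vi}
PA(Y-\Qb)(\theta-\theta_0)\le S\equiv PA(Y-\Qb)(\tilde\theta-\theta_0)\quad\mbox{for all }\vn\theta\le C_Q .
\end{equation}
Since $\expit$ is increasing, $P_0A(Y-\Qb)(\tilde\theta-\theta_0)\le0$. Hence, by (\ref{key}),
\begin{equation}\label{S}
0\le S\le(P-P_0)A(Y-\Qb)(\tilde\theta-\theta_0)\le c\kappa .
\end{equation}

If $s=C_Q-\vn{\theta_0}>0$, we may take $\theta=\theta_0\pm sf/\vn f$ in (\ref{vi}). This gives
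\begin{equation}\label{score}
|PA(Y-\Qb)f|\le c\kappa\vn f\quad\mbox{for all }f\in{\cal V}.
\end{equation}
With $f=1/G_0$ we obtain $P\Qb=P\phi(\Qb,G_0)+O(\kappa)$, and (\ref{last}) proves the claim for $P\Qb$. Since $T$ is bounded, we may assume that $\kappa$ is small. Then $PA$ is bounded away from zero, and so is the second derivative of the risk in $\epsilon$. Its first derivative at zero is $O(\kappa)$, by (\ref{score}) with $f=1/\hat G$. Thus $\epsilon=O(\kappa)$, and $T=P\phi(\Qb,\hat G)+O(\kappa)=P\Qb+O(\kappa)$.

If instead $\vn{\gamma_0}<C_G$, the argument for (\ref{score}) gives $|P(A-\hat G)f|\le c\kappa\vn f$. Therefore
\[
T-P\phi(\Qb_0,\hat G)=P(\hat G-A)(\Qb^*-\Qb_0)/\hat G=O(\kappa),
\]
and we apply (\ref{last}) to $(\Qb_0,\hat G)$. $\Box$

\medskip\noindent
{\bf Failure without slack:} Let $e=(1,1)$ and $\Lambda=\{(u,1-u):0\le u\le1\}$. Let $W$ equal $e$ with probability $1/2$ and be uniform on $\Lambda$ otherwise. Let $Y$ be binary, $\theta_0=1_{\{e\}}$ and $\gamma_0=2\cdot1_{\{e\}}$. Take $C_Q=C_G=1$. The outcome model is then correct, with $\vn{\theta_0}=C_Q$.

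\begin{theorem}\label{cube}
Under independent sampling from this $P_0$, for every $\varepsilon>0$ there is $c<\infty$ with
\[
\liminf_n\Pr\left(c^{-1}n^{-1/3}\le T_n-\psi_0\le cn^{-1/3}\right)\ge1-\varepsilon .
\]
\end{theorem}
The proof is in Appendix \ref{appB}. For the same $P_0$, any $C_Q>1$ makes $T_n$ efficient.

\subsection{Integral of the square of the density}
{\bf Statistical model and estimator:} Let ${\cal Q}$ be the set of Lebesgue densities $p\in{\cal V}$ with $\vn p\le C$, and let $\Psi(P)=\int p^2$. We use $L(p)=\int p^2-2p$, so that $\phi=-L$. With $\rho^2=\int(p-p_0)^2$ we have $P_0\ell=\rho^2=\psi_0-P_0\phi$, and (A1)--(A3) are immediate. Because the minimum need not be attained, we let $\hat p$ minimize $PL$ up to $\eta\in(0,1]$, and write $\hat P$ for its distribution. As $\eta\to0$, the one-step estimator tends to
\[
T(P)=\sup_{p\in{\cal Q}}\Big\{2Pp-\int p^2\Big\}.
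\]
By Theorem \ref{main}, this functional is compactly differentiable throughout the model. When there is slack, $\kappa$ is the exact order of its remainder.

\begin{theorem}\label{dens}
Let $\vn{p_0}<C$ and $\inf p_0>0$. There is $c<\infty$ such that, for every $P$,
\begin{gather*}
\ks{\hat P-P}\le c\{\kappa(P)+\eta^{1/2}\},\\
c^{-1}\kappa(P)\le T(P)-\psi_0-(P-P_0)D_0^*\le c\kappa(P).
\end{gather*}
\end{theorem}
Thus the HAL-MLE itself, viewed as a distribution and computed with $\eta=o(t^2)$, is compactly differentiable with the identity as derivative. Also, by Lemma \ref{kap}, the linear expansion of $T$ fails along every direction outside ${\cal H}_0$.

\medskip\noindent
{\bf Proof:} Put $\hat f=\hat p-p_0$ and $S=(P-\hat P)\hat f=(P-P_0)\hat f-\int\hat f^2$. By (\ref{key}), $S\le c\kappa(P)$. For $p\in{\cal Q}$, comparing the risks of $\hat p$ and $\hat p+\eta^{1/2}(p-\hat p)$ gives
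\begin{equation}\label{vi2}
(P-\hat P)(p-p_0)\le S+c\eta^{1/2}.
\end{equation}
So far no slack has been used. For a small fixed $s>0$, all the functions $p_0\pm s(1_{[u,1]}-\int1_{[u,1]})$ belong to ${\cal Q}$. Hence $s\ks{P-\hat P}\le S+c\eta^{1/2}$, which proves the first bound. The remainder of $T$ is at least
\[
2(P-P_0)\hat f-\int\hat f^2=2S+\int\hat f^2\ge2s\ks{P-\hat P}+\int\hat f^2-c\eta^{1/2}.
\]
Take $g=\hat f/p_0$ in the definition of $\kappa$ and let $\eta\to0$ to obtain the lower bound. The upper bound is (\ref{rem}). $\Box$

\medskip\noindent
{\bf Failure without slack:} The covariate distribution in Theorem \ref{cube} is singular. Slack is needed for regular distributions as well.

\begin{theorem}\label{plane}
There is a continuously differentiable density $p_0\ge1/2$ on $[0,1]^3$ with the following property. Let $C=\vn{p_0}$, and let $\hat P_n$ be the HAL-MLE based on $n$ independent observations, with $\eta\le n^{-2}$. Then, for every $\varepsilon>0$,
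\[
\Pr\left(\ks{\hat P_n-P_0}\ge n^{-4/9-\varepsilon}\right)\to1 .
\]
\end{theorem}
The proof is in Appendix \ref{appC}. At this $P_0$ the estimator $T$ is compactly differentiable, although the distribution from which it is computed is not root-$n$ consistent.

\subsection{The models that admit a compactly differentiable estimator}
We now drop the variation bounds. Here $L^2$ refers to Lebesgue measure. Consider the following two settings.
\begin{itemize}
\item[(a)] The target is $\int p^2$. The density ranges over a closed convex set $\Theta\subset L^2$ of densities with values in $[\delta,1/\delta]$, where $\delta>0$. The span of $\Theta-\Theta$ is dense among the functions with integral zero.
\item[(b)] The target is the treatment specific mean with $J=1$. The outcome is binary and is set to zero when $A=0$, and $W$ has an arbitrary Lebesgue density. The functions $\theta$ and $\gamma$ range over closed, convex, uniformly bounded sets $\Theta,\Gamma\subset L^2$. The spans of $\Theta-\Theta$ and $\Gamma-\Gamma$ are dense.
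\end{itemize}

\begin{theorem}\label{iff}
In either setting, the following are equivalent.
\begin{enumerate}
\item $\Psi$ has an extension to ${\cal M}$ and all finitely supported distributions that is compactly differentiable at every point of ${\cal M}$.
\item The elements of $\Theta$, and in (b) those of $\Gamma$, have versions with uniformly bounded sectional variation norm.
\end{enumerate}
\end{theorem}
{\bf Proof:} Under 2, ${\cal M}$ is contained in one of the models above, and the corresponding estimator $T$ is such an extension.

Assume 1. In (a), line segments in $\Theta$ have scores $(p-p_0)/p_0$, and these span a dense subspace of $L_0^2(P_0)$. By Lemmas \ref{nec} and \ref{alg}(c), $D_0^*=2(p_0-\psi_0)$ has a version in ${\cal V}$.

In (b), take any $\theta_0\in\Theta$ and $\gamma_0\in\Gamma$, and let $W$ be uniform. Line segments in $\theta$, in $\gamma$ and in the density of $W$ have scores $A(Y-\Qb_0)(\theta-\theta_0)$, $(A-G_0)(\gamma-\gamma_0)$ and arbitrary bounded centered functions of $W$. These span a dense subspace, so Lemma \ref{nec} applies. Fixing the value of $(A,Y)$ does not increase $\vn\cdot$, and each of its three values has conditional probability bounded away from zero. By Lemma \ref{alg}(c), the functions
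\[
D_0^*(\cdot,0,0)=\Qb_0-\psi_0,\qquad D_0^*(\cdot,1,1)-D_0^*(\cdot,1,0)=1/G_0
\]
therefore have versions in ${\cal V}$. Now $\theta_0$ and $\gamma_0$ are smooth functions of these on their compact essential ranges, so they have versions in ${\cal V}$ by Lemma \ref{alg}(b).

In both settings, the complete metric space $\Theta$ is thus covered by the closed sets ${\cal B}_N=\{\vn f\le N\}$. By Baire's theorem, some ${\cal B}_N$ contains a relative neighborhood of some $\theta_1\in\Theta$. As $\Theta$ is convex and bounded, there is $s>0$ with $\theta_1+s(\theta-\theta_1)\in{\cal B}_N$ for all $\theta\in\Theta$. Hence $\Theta\subset{\cal B}_{N+2N/s}$. The same argument applies to $\Gamma$. $\Box$

\medskip
For example, a small H\"older ball of order $s<d$ around the uniform density is unbounded in sectional variation norm. It admits no compactly differentiable extension of $\int p^2$, although efficient estimators exist for $s>d/4$ (Laurent, 1996).

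\section{Discussion}\label{sdisc}
The view that efficient estimators in large models cannot be compactly differentiable is correct for many familiar models. In the settings of Theorem \ref{iff}, the exceptions are exactly the models of bounded sectional variation. On those models the HAL-TMLE can be treated like a sample quantile: for a new sampling design or resampling scheme, one has only to study the empirical distribution function. This distinguished role of the sectional variation norm is relative to the Kolmogorov norm, to which it is dual.

Our conclusions about the bootstrap are of first order. They require a fixed dimension and a fixed upper end $C^u$ of the cross-validation grid, and they do not assert that the bootstrap reproduces the remainder. We do not know whether the exponent $4/9$ in Theorem \ref{plane} is sharp, or whether a similar failure occurs for densities in two dimensions.

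\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Aistleitner, C. and Dick, J. (2015). Functions of bounded variation, signed measures, and a general Koksma--Hlawka inequality. {\em Acta Arith.} 167.
\item Benkeser, D., Carone, M., van der Laan, M. and Gilbert, P. (2017). Doubly robust nonparametric inference on the average treatment effect. {\em Biometrika} 104.
\item Benkeser, D. and van der Laan, M. (2016). The highly adaptive lasso estimator. {\em Proc. IEEE DSAA}.
\item Cai, W. and van der Laan, M. (2020). Nonparametric bootstrap inference for the targeted highly adaptive LASSO estimator. arXiv:1905.10299.
\item Coyle, J. and van der Laan, M. (2018). Targeted bootstrap. In {\em Targeted Learning in Data Science}. Springer.
\item Dehling, H. and Taqqu, M. (1989). The empirical process of some long-range dependent sequences with an application to U-statistics. {\em Ann. Statist.} 17.
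\item Dudley, R. and Norvai\v{s}a, R. (1999). {\em Differentiability of Six Operators on Nonsmooth Functions and $p$-Variation}. Springer.
\item Ertefaie, A., Hejazi, N. and van der Laan, M. (2023). Nonparametric inverse-probability-weighted estimators based on the highly adaptive lasso. {\em Biometrics} 79.
\item Gao, F. (2013). Bracketing entropy of high dimensional distributions. In {\em High Dimensional Probability VI}. Birkh\"auser.
\item Gill, R. (1989). Non- and semi-parametric maximum likelihood estimators and the von Mises method (Part 1). {\em Scand. J. Statist.} 16.
\item Gill, R., van der Laan, M. and Wellner, J. (1995). Inefficient estimators of the bivariate survival function for three models. {\em Ann. Inst. H. Poincar\'e} 31.
\item Kiefer, J. and Wolfowitz, J. (1976). Asymptotically minimax estimation of concave and convex distribution functions. {\em Z. Wahrsch. Verw. Gebiete} 34.
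\item Laurent, B. (1996). Efficient estimation of integral functionals of a density. {\em Ann. Statist.} 24.
\item Lin, Z. and Han, F. (2026). Bootstrap consistency for general double/debiased machine learning estimators. arXiv:2604.17239.
\item Qiu, H., Luedtke, A. and Carone, M. (2021). Universal sieve-based strategies for efficient estimation using machine learning tools. {\em Bernoulli} 27.
\item Radulovi\'c, D., Wegkamp, M. and Zhao, Y. (2017). Weak convergence of empirical copula processes indexed by functions. {\em Bernoulli} 23.
\item Rio, E. (2000). {\em Th\'eorie asymptotique des processus al\'eatoires faiblement d\'ependants}. Springer.
\item Shapiro, A. (1991). Asymptotic analysis of stochastic programs. {\em Ann. Oper. Res.} 30.
\item Tang, Z. and Westling, T. (2024). Consistency of the bootstrap for asymptotically linear estimators based on machine learning. arXiv:2404.03064.
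\item van der Laan, M. (2017a). A generally efficient targeted minimum loss based estimator based on the highly adaptive lasso. {\em Int. J. Biostat.} 13.
\item van der Laan, M. (2017b). Finite sample inference for targeted learning. arXiv:1708.09502.
\item van der Laan, M., Benkeser, D. and Cai, W. (2023). Efficient estimation of pathwise differentiable target parameters with the undersmoothed highly adaptive lasso. {\em Int. J. Biostat.} 19.
\item van der Laan, M. and Gruber, S. (2012). Targeted minimum loss based estimation of causal effects of multiple time point interventions. {\em Int. J. Biostat.} 8.
\item van der Vaart, A. and Wellner, J. (1996). {\em Weak Convergence and Empirical Processes}. Springer.
\end{list}}

\appendix
\section*{Appendix}

\section{Proof of Lemma \ref{alg}}\label{appA}
(a) The measure $d(fg)$ is the image of $df\otimes dg$ under the coordinatewise maximum.

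(b) Restrict a function to a finite product grid containing the origin, and take the $\ell^1$-norm of its coefficients in the basis of orthant indicators. A right-continuous function is in ${\cal V}$ exactly when these norms are bounded, and their supremum is then its norm (Aistleitner and Dick, 2015, Theorem 3). So it suffices to work on a grid. Let $\vn f\le M$, and let $f_0,f_1,\ldots$ be the slices of $f$ in the first coordinate. Then $\vn f=\vn{f_0}+\sum_i\vn{f_i-f_{i-1}}$, each slice has norm at most $M$, and
\[
F(f_i)-F(f_{i-1})=(f_i-f_{i-1})\int_0^1F'((1-s)f_{i-1}+sf_i)\,ds .
\]
By (a), the supremum $c_d(F)$ of $\vn{F\circ f}$ satisfies $c_d(F)\le c_{d-1}(F)+Mc_{d-1}(F')$. Since $c_0(F)=\sup_{|x|\le M}|F(x)|$, it is finite by induction.

(c) Let $f_j\to f$ in $L^2$ with $\vn{f_j}\le M$. Along a subsequence, $df_j$ converges weakly to a measure $df_\infty$ of total variation at most $M$. For $g\in L^2$ the function $u\mapsto\int_{[u,1]}g$ is continuous, so (\ref{ibp}) gives $\int f_jg\to\int f_\infty g$. Thus $f=f_\infty$ almost everywhere. $\Box$

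\section{Cube root rate of the HAL-TMLE: Proof of Theorem \ref{cube}}\label{appB}
This proof and the next use two standard facts about independent samples.

{\bf (E)} Let a uniformly bounded class have $L^2(P_0)$ bracketing entropy $O(\delta^{-a})$, $0<a<2$. The expected supremum of $|(P_n-P_0)f|$ over its members with $P_0f^2\le\delta^2$ is $O(n^{-1/2}\delta^{1-a/2}+n^{-1}\delta^{-a})$. Suppose that the class consists of excess losses with $P_0f^2\le cP_0f$. Then any estimator whose empirical risk exceeds that of the truth by at most $1/n$ has excess risk $O_P(n^{-2/(2+a)})$. See van der Vaart and Wellner (1996, Lemma 3.4.2 and Theorem 3.2.5).

{\bf (N)} Let $g_1,\ldots,g_N$ be uniformly bounded functions with disjoint supports and variances of exact order $v\ge1/n$. Then $E|(P_n-P_0)g_i|\ge c^{-1}(v/n)^{1/2}$, by the inequality $E|X|\ge(EX^2)^{3/2}(EX^4)^{-1/2}$. The sum over $i$ of these absolute values, or of the positive parts, has variance $O(1/n)$ by the Efron--Stein inequality.

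\medskip\noindent
{\bf Upper bounds:} An orthant meets $\Lambda$ in an interval, so $u\mapsto\theta(u,1-u)$ has total variation at most $2\vn\theta$. On the support of $W$, a ball of ${\cal V}$ therefore has bracketing entropy $O(1/\delta)$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Both $\tilde\theta$ and $\hat\theta=\tilde\theta+\epsilon_n/\hat G$ have empirical risk at most that of $\theta_0$. By (E), both are within $O_P(n^{-1/3})$ of $\theta_0$ in $L^2(P_0)$. Hence $\epsilon_n=O_P(n^{-1/3})$, and it is an interior minimizer with probability tending to one. The integrand in (\ref{S}) is a Lipschitz function of $\tilde\theta(W)$ that vanishes at $\theta_0(W)$, so (E) also gives $S=O_P(n^{-2/3})$.

\medskip\noindent
{\bf The fit follows the noise on $\Lambda$:} Put $a_n=\int_0^1|\tilde\theta(u,1-u)|\,du$. Split $\Lambda$ into $N$ closed segments $\Lambda_i$ of equal length. For each $i$ there is an orthant indicator $\theta$ with $\theta-\theta_0=1_{\Lambda_i}$ on the support of $W$. It has norm one, so (\ref{vi}) gives
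\[
\xi_i\equiv P_nA(Y-\tfrac12)1_{\Lambda_i}\le S+P_n|\tilde\theta|1_{\Lambda_i}.
\]
The right side is nonnegative, and $|\tilde\theta|$ has bounded variation along $\Lambda$. Summing, we obtain
\[
\sum_i\xi_i^+\le NS+a_n+O_P(n^{-1/2}).
\]
The $\xi_i$ are centered, so by (N) the left side is at least $c^{-1}(N/n)^{1/2}-O_P(n^{-1/2})$. With $N=\lceil sn^{1/3}\rceil$ for a fixed $s>0$,
\[
n^{1/3}a_n\ge c^{-1}s^{1/2}-s\,n^{2/3}S-o_P(1).
\]
Taking $s$ small shows that $n^{1/3}a_n$ is bounded away from zero in probability.

\medskip\noindent
{\bf The constraint is one-sided:} Put $x(\theta)=\int_0^1\theta(u,1-u)\,du$ and $y(\theta)=\theta(e)-1$. Let $\nu$ be the mass of the negative part of $d\tilde\theta$. Then $\tilde\theta\ge-\nu$ and $\tilde\theta(e)=\vn{\tilde\theta}-2\nu$. Therefore $x(\tilde\theta)\ge a_n-2\nu$ and $y(\tilde\theta)\le-2\nu$. With $q=\expit1>1/2$, it follows that
\begin{equation}\label{side}
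x(\tilde\theta)-2q\,y(\tilde\theta)\ge a_n .
\end{equation}

\noindent
{\bf Targeting does not remove the bias:} Among functions bounded by one, $\gamma^\circ=1_{\{e\}}$ minimizes the conditional risk for $\gamma$ at every point of the support. By strong convexity, $P_0(\hat\gamma-\gamma^\circ)^2\le cP_0\{L(\hat\gamma)-L(\gamma^\circ)\}$. Since $\vn{\gamma^\circ}=1$, the right side is $O(\ks{P_n-P_0})$. Thus $\hat G$ tends in $L^2(P_0)$ to the function equal to $1/2$ on $\Lambda$ and to $q$ at $e$.

Write $x=x(\hat\theta)$ and $y=y(\hat\theta)$, and let $\approx$ denote equality up to $o_P(n^{-1/3})$. Then $x\approx x(\tilde\theta)+2\epsilon_n$ and $y\approx y(\tilde\theta)+\epsilon_n/q$. So (\ref{side}) gives $x-2qy\ge a_n-o_P(n^{-1/3})$.

The score equation $P_nA(Y-\Qb^*)/\hat G=0$ and (\ref{ibp}) give $P_0(G_0/\hat G)(\Qb^*-\Qb_0)=O_P(n^{-1/2})$. Put $v=q(1-q)$ and $\lambda=(\expit2)/q>1$. Taylor expansion gives $x/4+\lambda vy\approx0$. Consequently,
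\[
-(4\lambda v+2q)y\ge a_n-o_P(n^{-1/3}),
\]
while
\[
T_n-\psi_0\approx P_0(\Qb^*-\Qb_0)\approx\tfrac12(x/4+vy)\approx-\tfrac12(\lambda-1)vy .
\]
Since $y=O_P(n^{-1/3})$, both bounds follow. $\Box$

\section{Slow rate of the HAL-MLE: Proof of Theorem \ref{plane}}\label{appC}
{\bf The density:} Put $z=z(x)=x_1+x_2+x_3-1/2$. Let $\chi\ge0$ be a smooth nonzero function supported in $[0.1,0.2]^2$. Let $\mu$ be the measure on the plane $\{z=0\}$ under which $(x_2,x_3)$ has density $\chi$. Its distribution function is
\[
F(x)=z_+^2\int_{r_2,r_3\ge0,\ r_2+r_3\le1}\chi(x_2-zr_2,x_3-zr_3)\,dr ,
\]
which has a locally Lipschitz gradient. Scale $\chi$ so that $\int_{[0,1]^3}F=1/2$, and put $p_0=1/2+F$. Then $dp_0=\frac12\delta_0+\mu$ is a positive measure of mass $C$. Write $\hat f=\hat p-p_0$ and $\beta=\ks{\hat P_n-P_0}$, and let $\partial=\partial_1\partial_2\partial_3$.

\medskip\noindent
{\bf The knots stay near the plane:} Let $\varphi$ be smooth and vanish on the faces $\{x_i=1\}$. Then $\varphi(u)=-\int_{[u,1]}\partial\varphi$, so (\ref{ibp}) gives
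\begin{equation}\label{smooth}
\Big|\int\varphi\,d\hat f\Big|=|(\hat P_n-P_0)\partial\varphi|\le c\|\varphi\|_{C^6}\,\beta .
\end{equation}
On these faces $z\ge1/2$. Choose $\varphi$ to be a smooth function of $z$ with values in $[0,1]$ that equals $1$ at $z=-1/2$, equals $1-z^2$ for $|z|\le1/4$, and vanishes for $z\ge1/2$. Then $\int\varphi\,dp_0=C$, so $\int(1-\varphi)|d\hat p|\le C-\int\varphi\,d\hat p\le c\beta$. Hence
\begin{equation}\label{mom}
\int_{|z|\le1/4}z^2\,|d\hat f|\le c\beta .
\end{equation}

\noindent
{\bf Spreading the plane into a slab:} For $0<w<0.1$ and $e_1=(1,0,0)$, put
\[
f_1(x)=\frac1{2w}\int_{-w}^wF(x+se_1)\,ds-F(x).
\]
Then $\|f_1\|_\infty\le cw^2$, and $d(F+f_1)$ has density $\chi(x_2,x_3)1_{|z|\le w}/(2w)$. Also $\int f_1=\int\prod_i(1-u_i)\,df_1(u)=0$, since the integrand is linear in $u_1$. We claim that
\begin{equation}\label{claim}
\Big|\int\hat ff_1\Big|\le cw^2\beta .
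\end{equation}

By (\ref{ibp}), the integral equals $\int\Phi\,d\hat f$, where
\[
\Phi(u)=\int_{[u,1]}f_1=\int\prod_i(1-u_i\vee v_i)\,df_1(v).
\]
Using $1-u\vee v=1-v-(u-v)_+$ in the first coordinate, we find
\[
\Phi(u)=\int k_w(s)M(u-se_1)\,ds,\qquad k_w(s)=-\frac{(w-|s|)_+^2}{4w},\qquad\int|k_w|=\frac{w^2}6,
\]
where
\[
M(u)=\int\chi(v_2,v_3)(1-u_2\vee v_2)(1-u_3\vee v_3)\,dv_2,\qquad v_3=\tfrac12-u_1-v_2 .
\]
Expand the two remaining factors in the same way. A term with at most one positive part integrates a smooth function over a line, or over a half-line with affine endpoint, and so is smooth in $u$. The term with two positive parts is
\[
z_+^3\int_0^1\chi(u_2-zr,u_3-z(1-r))\,r(1-r)\,dr,\qquad z=z(u).
\]
Thus $M=M_1+z_+^3M_2$, with $M_1$ and $M_2$ smooth on $\mathbb R^3$.

Let $\zeta$ be a smooth cutoff equal to one on $[-1/8,1/8]$ and to zero outside $[-1/4,1/4]$. For $|s|\le w$, the function
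\[
\zeta(z)\{(-s)_+^3+3z(-s)_+^2\}+\{1-\zeta(z)\}(z-s)_+^3
\]
is bounded in $C^6$ uniformly in $s$. By Taylor's theorem it differs from $(z-s)_+^3$ by at most $cz^21_{|z|\le1/4}$. Substituting it in $M(u-se_1)$ gives a smooth $\varphi_w$ with
\[
\|\varphi_w\|_{C^6}\le cw^2,\qquad|\Phi-\varphi_w|\le cw^2z^21_{|z|\le1/4}.
\]
On the faces $\{x_i=1\}$ we have $\varphi_w=\Phi=0$. Now (\ref{smooth}) and (\ref{mom}) prove (\ref{claim}).

\medskip\noindent
{\bf Fitting the noise in the slab:} For small $w$, the set $\{w/2\le z\le w,\ \chi\ge\frac12\max\chi\}$ contains $N\asymp w^{-2}$ disjoint cubes $x^i+(0,w/6)^3$. Fix a smooth nonzero function $\omega$ supported in $(0,1/6)^3$. For signs $\tau_i$ and a constant $c_0>0$, put
\[
\omega_i(x)=w^5\omega((x-x^i)/w),\qquad f_2=c_0\sum_i\tau_i\,\partial\omega_i .
\]
Then $\int f_2=0$, and $df_2$ has total mass zero and density at most $cc_0/w$ in absolute value. If $c_0$ is small enough, independently of $w$, the measure $d(p_0+f_1+f_2)$ is positive with mass $C$. So $p_0+f_1+f_2\in{\cal Q}$ for all signs. Since $z\ge w/2$ on the cubes, (\ref{mom}) gives
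\[
\Big|\int\hat ff_2\Big|\le c_0\sum_i\Big|\int\omega_i\,d\hat f\Big|\le cw^3\beta .
\]

Let $w=n^{-1/9+\varepsilon}$ with $\varepsilon>0$ small, and let $\tau_i$ be the sign of $(P_n-P_0)\partial\omega_i$. The functions $w^{-2}\partial\omega_i$ satisfy (N) with $v=w^3$, and $(P_n-P_0)f_1=O_P(w^2n^{-1/2})$. With probability tending to one, therefore,
\[
c^{-1}w^{3/2}n^{-1/2}\le(P_n-P_0)(f_1+f_2)\le cw^2\beta+S+c/n .
\]
The second inequality is (\ref{vi2}) at $p=p_0+f_1+f_2$, combined with the two bounds on integrals against $\hat f$.

Distribution functions on $[0,1]^3$ have $L^2$ bracketing entropy $O(\delta^{-1}\log^4(1/\delta))$ (Gao, 2013), and by the Jordan decomposition so does ${\cal Q}$. By (E) with $a$ close to one, $S\le(P_n-P_0)\hat f=O_P(n^{-2/3+\varepsilon})$. This is negligible against $w^{3/2}n^{-1/2}=n^{-2/3+3\varepsilon/2}$. Hence, with probability tending to one,
\[
\beta\ge c^{-1}(nw)^{-1/2}=c^{-1}n^{-4/9-\varepsilon/2}.\qquad\Box
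\]

\end{document}
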